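# Convergence and Divergence of the FAS V-Cycle for Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hu and Wise proved that the full approximation scheme (FAS) converges globally when the local Hessians approximate the true Hessian to within half the convexity constant. Their scheme recomputes the finest residual before every correction. We show that their theorem fails for the recursive V-cycle, and we find its sharp replacement: the approximation errors of the levels must have a small sum of squares. For quasilinear energies with condition number $\kappa$ and $J$ refinements, the threshold for global convergence is $\kappa-1\asymp J^{-1/2}$. Every nonquadratic isotropic integrand whose Hessian has a limit at infinity admits data for which the V-cycle is unstable on all fine meshes. An exact line search on each level does not restore a mesh-independent contraction factor.

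## 1. Introduction

The full approximation scheme of Brandt [4] applies multigrid to a nonlinear equation without linearizing it. Each level carries its own nonlinear problem, and a perturbation $\tau$ of the right-hand side keeps that problem consistent with the level above. We study this method for the minimization of a $\mu$-strongly convex energy $E$ whose derivative is $L$-Lipschitz, and we write $\kappa=L/\mu$.

The classical theory is local. Hackbusch [7] treated the W-cycle with many smoothing steps, and Reusken [12] included the V-cycle for mildly nonlinear problems. Damping and line searches were added to obtain global convergence [8, 9, 14]. Global rates come from the theory of subspace correction [13, 16]. For composite quadratic energies and local problems that guarantee descent, Park [11] recently identified the exact contraction factor.

Chen, Hu and Wise [5] brought FAS into the subspace correction framework. They proved global linear convergence without line search under an approximation property (AP): the Hessian of each local energy is within $\epsilon<\mu/2$ of that of $E$. With a line search, their fast subspace descent method needs no such relation.

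In [5], however, each $\tau$ is formed from $E'$ at the current finest iterate. Brandt's V-cycle forms $\tau$ from the residual of the next finer *model*, which is why its cost is linear. The two constructions agree on two grids and differ in general on more. We ask whether (AP) is still the right condition for the V-cycle. The answer has four parts.

1. If level $\ell$ satisfies (AP) with constant $\epsilon_\ell$, the estimate of [5] holds for the V-cycle with $\epsilon$ replaced by a multiple of $(\sum_\ell\epsilon_\ell^2)^{1/2}$ (Corollary 3.3). Conversely, one cycle can amplify the error exponentially in $\sum_\ell\epsilon_\ell^2$ (Theorem 6.1).
2. For $E(v)=\int W(\nabla v)-\langle f,v\rangle$ in dimension $d\le3$, the standard V-cycle converges globally and uniformly if $(\kappa-1)^2J\le c$. It can have periodic orbits if $(\kappa-1)^2J\ge C$ (Corollary 4.1, Theorem 6.3).
3. Instability does not require a special integrand (Theorem 6.4). Consider, for example,
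$$-\Delta u-\gamma\operatorname{div}\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}=f,\qquad 0<\gamma<\tfrac12 ,$$
for which the scheme of [5] converges from every initial guess. For any such $\gamma$, any number of sweeps and any coarsest mesh, there is $f\in C_c^\infty$ for which the discrete solution is an unstable fixed point of the V-cycle on every sufficiently fine mesh.
4. With an exact line search on each level, one cycle may remove only a fraction $Ce^{-c(\kappa-1)^2J}$ of the optimality gap (Theorem 7.1).

The linearization of FAS is a multigrid method with noninherited forms, as studied by Bramble, Pasciak and Xu [3]. Bramble, Goldstein and Pasciak [2] analyzed the V-cycle when the perturbations decay like a power of the mesh size. Oswald [10] showed that the growth of iterated prolongations governs multilevel methods for nonconforming elements, and we use that idea with smoothers in the role of prolongations. Wong [15] recently showed that a linear symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretizations. Our spaces are conforming and nested, and in parts 2–4 every coarse energy is the exact restriction of $E$. The failure is therefore caused by the nonlinearity alone.

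Section 2 lists the assumptions and Section 3 proves convergence. Section 4 introduces the quasilinear problem. Section 5 contains the main construction, which is applied in Sections 6 and 7.

## 2. Problem and Assumptions

Let $\mathcal V$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\mathcal V^0\subset\dots\subset\mathcal V^J=\mathcal V$, $J\ge1$, be closed subspaces, with linear projections $Q_\ell:\mathcal V\to\mathcal V^\ell$ such that $Q_{\ell-1}Q_\ell=Q_{\ell-1}$. Functionals are restricted to subspaces without change of notation. We seek the minimizer $u$ of $E$ on $\mathcal V$.

### 2.1. Assumptions on the Energy

Each level has a differentiable, strongly convex energy $E_\ell:\mathcal V^\ell\to\mathbb R$, and $E_J=E$. We impose the following conditions on the whole space.

- **(E1)** $\langle E'(w)-E'(v),w-v\rangle\ge\mu\|w-v\|^2$, with $\mu>0$.
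- **(E2)** $\|E'(w)-E'(v)\|_{\mathcal V'}\le L\|w-v\|$.
- **(AP)** For $v\in\mathcal V$ and $z\in\mathcal V^\ell$,
$$\big\|[E_\ell'(Q_\ell v+z)-E_\ell'(Q_\ell v)]-[E'(v+z)-E'(v)]\big\|_{(\mathcal V^\ell)'}\le\epsilon_\ell\|z\|.$$

The last condition is the integrated form of the Hessian condition in [5]. We take $\epsilon_J=0$.

### 2.2. Assumptions on the Space Decomposition

The smoother on level $\ell\ge1$ uses closed subspaces $\mathcal X_{\ell,1},\dots,\mathcal X_{\ell,n}\subset\mathcal V^\ell$, with repetitions allowed. A cycle visits these for $\ell=J,\dots,1$, then visits $\mathcal V^0$, and then retraces its steps. Call the resulting list $\mathcal V_1,\dots,\mathcal V_N$, where $N=2nJ+1$, and let $\ell(i)$ be the level of $\mathcal V_i$. For $w_i\in\mathcal V_i$, put $|\mathbf w|^2=\sum_i\|w_i\|^2$.

- **(SS1)** Every $w\in\mathcal V$ has a decomposition $w=\sum_iw_i$ with $|\mathbf w|\le C_A\|w\|$.
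- **(SS2)** For $v_0\in\mathcal V$, $s_i,w_i\in\mathcal V_i$ and $v_i=v_0+s_1+\dots+s_i$,
$$\sum_i\langle E'(v_N)-E'(v_i),w_i\rangle\le C_S|\mathbf s||\mathbf w|.$$

Here (SS2) is the consequence of the strengthened Cauchy–Schwarz inequality that the proofs in [5] use.

**Lemma 2.1.** *For $s_i\in\mathcal V_i$ we have $\|\sum_is_i\|\le C_B|\mathbf s|$, where $C_B^2=(L+2C_S)/\mu$.*

*Proof.* By (E1), $\frac\mu2\|v_N-v_0\|^2\le E(v_0)-E(v_N)+\langle E'(v_N),v_N-v_0\rangle$. The right side equals
$$\sum_i\big[E(v_{i-1})-E(v_i)+\langle E'(v_i),s_i\rangle\big]+\sum_i\langle E'(v_N)-E'(v_i),s_i\rangle,$$
which is at most $(L/2+C_S)|\mathbf s|^2$. ∎

## 3. The FAS V-Cycle

### 3.1. Algorithm Definition

One iteration is $u^{k+1}=\mathrm V(J,u^k,0)$.

> **Algorithm 1:** $\mathrm V(\ell,w,\tau)$.
>
> If $\ell=0$, return the minimizer of $E_0-\tau$. Otherwise:
>
> 1. For $i=1,\dots,n$, replace $w$ by the minimizer of $E_\ell-\tau$ on $w+\mathcal X_{\ell,i}$.
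> 2. Set $\bar w=Q_{\ell-1}w$ and $\bar\tau=E_{\ell-1}'(\bar w)-(E_\ell'(w)-\tau)$.
> 3. Replace $w$ by $w+\alpha\,(\mathrm V(\ell-1,\bar w,\bar\tau)-\bar w)$, with $\alpha=1$.
> 4. Repeat step 1 in reverse order, and return $w$.

### 3.2. Approximate Orthogonality

Let $s_i\in\mathcal V_i$ be the change made by the $i$-th minimization, and put $v_i=u^k+s_1+\dots+s_i$. Then $u^{k+1}=v_N$. Exact subspace optimization would give $E'(v_i)=0$ on $\mathcal V_i$. The next lemma bounds the total violation of these relations in terms of
$$\hat\epsilon:=3C_B\Big(n\sum_\ell\epsilon_\ell^2\Big)^{1/2}.$$

**Lemma 3.1.** *For all $w_i\in\mathcal V_i$, we have $\big|\sum_i\langle E'(v_i),w_i\rangle\big|\le\hat\epsilon\,|\mathbf s||\mathbf w|$.*

*Proof.* Let $e_\ell$ be the sum of the presmoothing corrections on level $\ell$, and let $y_\ell=u^k+\sum_{j>\ell}e_j$. Denote by $\theta_\ell(z)$ the functional estimated in (AP), with $v=y_\ell$. We claim that level $\ell$ is entered with $w=Q_\ell y_\ell$ and with a functional $\tau_\ell$ satisfying
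$$E_\ell'(Q_\ell y_\ell+z)-\tau_\ell=E'(y_\ell+z)+\theta_\ell(z)+\sum_{j>\ell}\theta_j(e_j)\quad\text{on }\mathcal V^\ell\tag{3.1}$$
for all $z\in\mathcal V^\ell$.

This is clear for $\ell=J$. If it holds for $\ell$, step 2 gives $\bar w=Q_{\ell-1}y_{\ell-1}$, and (3.1) with $z=e_\ell$ gives
$$E_{\ell-1}'(\bar w)-\tau_{\ell-1}=E'(y_{\ell-1})+\sum_{j\ge\ell}\theta_j(e_j).$$
The definition of $\theta_{\ell-1}$ now yields the claim for $\ell-1$.

Let $\ell=\ell(i)$. After the $i$-th minimization, the iterate on level $\ell$ is $Q_\ell y_\ell+z_i$, where $z_i=v_i-y_\ell$ is a sum of consecutive corrections. Thus $\|z_i\|\le C_B|\mathbf s|$. For $z=z_i$, the left side of (3.1) vanishes on $\mathcal V_i$. Hence
$$-\sum_i\langle E'(v_i),w_i\rangle=\sum_i\langle\theta_{\ell(i)}(z_i),w_i\rangle+\sum_{j\ge1}\Big\langle\theta_j(e_j),\sum_{\ell(i)<j}w_i\Big\rangle .$$
The first sum is bounded by $C_B|\mathbf s|\sum_i\epsilon_{\ell(i)}\|w_i\|$, and the second by $C_B|\mathbf w|\sum_j\epsilon_j\|e_j\|$. Each level occurs at most $2n$ times, and $\sum_j\|e_j\|^2\le n|\mathbf s|^2$. The Cauchy–Schwarz inequality and $1+\sqrt2<3$ finish the proof. ∎

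### 3.3. Lower Bound, Upper Bound and Convergence

From here the argument is that of [5].

**Theorem 3.2.** *Under the assumptions of Section 2,*
$$E(u^k)-E(u^{k+1})\ge\Big(\frac\mu2-\hat\epsilon\Big)|\mathbf s|^2,\qquad E(u^{k+1})-E(u)\le\frac{C_A^2(C_S+\hat\epsilon)^2}{2\mu}|\mathbf s|^2 .$$

*Proof.* For the first bound, sum $E(v_{i-1})-E(v_i)\ge\frac\mu2\|s_i\|^2-\langle E'(v_i),s_i\rangle$ and apply Lemma 3.1. For the second, take a stable decomposition of $w\in\mathcal V$. By (SS2) and Lemma 3.1,
$$\langle E'(v_N),w\rangle\le C_A(C_S+\hat\epsilon)|\mathbf s|\,\|w\|.$$
Finally, (E1) implies $E(v_N)-E(u)\le\|E'(v_N)\|_{\mathcal V'}^2/(2\mu)$. ∎

Eliminating $|\mathbf s|^2$ gives the rate.

**Corollary 3.3.** *If $\hat\epsilon<\mu/2$, then for every initial guess*
$$E(u^{k+1})-E(u)\le\rho\,(E(u^k)-E(u)),\qquad\rho=\frac{C_A^2(C_S+\hat\epsilon)^2}{C_A^2(C_S+\hat\epsilon)^2+\mu(\mu-2\hat\epsilon)}.$$

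## 4. Application to a Quasilinear Problem

### 4.1. A Model Problem

Let $\Omega=(0,1)^d$ with $d\le3$. Let $h_0\le1/2$ be a power of $1/2$, and let $h_\ell=2^{-\ell}h_0$. Divide each grid cube of side $h_\ell$ into the $d!$ Kuhn simplices around its diagonal in direction $(1,\dots,1)$. These meshes are nested.

Let $\mathcal V^\ell\subset H_0^1(\Omega)$ be the linear finite element space, with $(v,w)=\int\nabla v\cdot\nabla w$. Consider
$$E(v)=\int_\Omega W(\nabla v)-\langle f,v\rangle,\qquad W\in C^2(\mathbb R^d),\qquad\mu I\le D^2W\le LI .$$
We take $E_\ell=E|_{\mathcal V^\ell}$, and $Q_\ell$ is nodal interpolation (injection).

The smoother consists of $m\ge1$ nonlinear Gauss–Seidel sweeps in a red-black order. Precisely, give the nodes $2^d$ colors according to the parities of their indices. Call a color red if the index sum is even and black otherwise, and visit the red colors first. Nodes of one color share no simplex, so relaxing them minimizes the energy over their *color space*. Thus $n=2^dm$.

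From now on, $c$ and $C$ denote positive constants depending only on $d$ and $m$.

For $v\in\mathcal V^\ell$, let $[v]$ be the $L^2$ norm of the jump of $\nabla v$ over all interior faces, and put $\beta_\ell(v)=h_\ell^{1/2}[v]$. The value of $[v]$ does not change when the mesh is refined. Scaling, integration by parts and the trace inequality give
$$\beta_\ell(v)\le C\|v\|,\qquad|(v,w)|\le C\beta_\ell(v)\big(h_\ell^{-1}\|w\|_{L^2}+\|w\|\big)\quad(w\in H_0^1).\tag{4.1}$$
If $w$ lies in a color space of level $\ell$, then $\|w\|_{L^2}\le Ch_\ell\|w\|$. For $v\in\mathcal V^k$ and $k\le\ell$, we therefore have the usual strengthened Cauchy–Schwarz inequality
$$|(v,w)|\le C2^{-(\ell-k)/2}\beta_k(v)\|w\|\le C2^{-(\ell-k)/2}\|v\|\|w\|.\tag{4.2}$$

**Corollary 4.1.** *There are $c_0>0$ and $\rho_0<1$, depending only on $d$ and $m$, with the following property. If $(\kappa-1)^2J\le c_0$, each V-cycle reduces the optimality gap by the factor $\rho_0$, for every $f$ and every initial guess.*

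*Proof.* Every $v\in\mathcal V$ is a sum of functions $v_\ell\in\mathcal V^\ell$ with $\|v_0\|^2+\sum_{\ell\ge1}h_\ell^{-2}\|v_\ell\|_{L^2}^2\le C\|v\|^2$; see [1, 16]. Splitting each $v_\ell$ by colors and using the inverse inequality gives $C_A\le C$.

By (4.2), $\sum_{i,j}|(s_j,w_i)|\le C|\mathbf s||\mathbf w|$. In particular, $\|v_N-v_i\|\le C|\mathbf s|$ in (SS2). The map $v\mapsto E'(v)-\mu(v,\cdot)$ is $(L-\mu)$-Lipschitz, so
$$C_S\le C\big(\mu+(L-\mu)\sqrt J\big).$$
All Hessians lie between $\mu$ and $L$, so (AP) holds with $\epsilon_\ell\le L-\mu$. For small $c_0$ we obtain $C_S\le C\mu$, $C_B\le C$ and $\hat\epsilon\le\mu/4$. Apply Corollary 3.3. ∎

By comparison, the condition $\epsilon<\mu/2$ of [5] holds for every $J$ once $\kappa<3/2$.

### 4.2. The Linearized Cycle

At the discrete minimizer $u$, all corrections vanish and the iterate on level $\ell$ is $Q_\ell u$. Define
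$$a_\ell=D^2W(\nabla Q_\ell u),\qquad\langle A_\ell v,w\rangle=\int a_\ell\nabla v\cdot\nabla w\quad(v,w\in\mathcal V^\ell).$$
Simplices without an interior vertex do not contribute to $A_\ell$. We ignore them when prescribing $a_\ell$.

The cycle is a $C^1$ map, by the implicit function theorem. A correction $z$ changes the residual on level $\ell$ by $A_\ell z$ to first order. Hence the derivative of the cycle at $u$ is the error operator $I-B_JA_J$ of the linear V-cycle with these forms. If $D^2W$ is constant near each value of every $\nabla Q_\ell u$, the cycle is exactly affine near $u$.

Let $S_\ell$ be the error operator of postsmoothing, which is a product of $A_\ell$-orthogonal projections. Presmoothing has the $A_\ell$-adjoint error operator $S_\ell^*$, and it turns a residual $r$ into $S_\ell^\top r=r\circ S_\ell$. Consequently,
$$B_0=A_0^{-1},\qquad B_\ell=R_\ell+S_\ell B_{\ell-1}S_\ell^\top,\qquad R_\ell=(I-S_\ell S_\ell^*)A_\ell^{-1}.\tag{4.3}$$
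The operators $R_\ell$ and $B_\ell$ are symmetric positive definite. Let $\lambda_J$ be the largest eigenvalue of $B_JA_J$. If $\lambda_J>2$, the derivative has an eigenvalue below $-1$, and $u$ is an unstable fixed point.

The next two lemmas hold for arbitrary symmetric coefficients with $\mu I\le a_\ell\le LI$.

**Lemma 4.2.** *If $0\ne v\in\mathcal V^k$ and $y=S_J\cdots S_{k+1}v$, then $\lambda_J\ge\langle A_Jy,y\rangle/\langle B_k^{-1}v,v\rangle$.*

*Proof.* Put $r=A_Jy$ and $r_k=r\circ S_J\cdots S_{k+1}$. By (4.3) and the Cauchy–Schwarz inequality,
$$\lambda_J\langle r,y\rangle\ge\langle r,B_Jr\rangle\ge\langle r_k,B_kr_k\rangle\ge\frac{\langle r_k,v\rangle^2}{\langle B_k^{-1}v,v\rangle}.$$
Since $\langle r_k,v\rangle=\langle r,y\rangle$, the result follows. ∎

**Lemma 4.3.** *Suppose that $\kappa<4$, or that $a_{k+1}=\dots=a_J$. Then, for $v\in\mathcal V^k$,*
$$\|S_J\cdots S_{k+1}v-v\|_{L^2}\le C_\kappa h_k\|v\|,$$
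*where $C_\kappa$ depends only on $d$, $m$ and $\kappa$.*

*Proof.* The function $S_jw-w$ is a sum of $n$ color corrections, each of norm at most $\sqrt\kappa\|w\|$. Its $L^2$ norm is therefore at most $C\sqrt\kappa\,h_j\|w\|$. Also $\|S_j\cdots S_{k+1}\|\le\kappa^{(j-k)/2}$, and this improves to $\sqrt\kappa$ when the coefficients coincide. In either case, summing over $j$ gives a convergent geometric series. ∎

**Remark 4.4.** The mechanism of instability is explicit if $d=1$, $h_0=1/2$, and only the new nodes of each level are relaxed. For the Laplacian, that cycle is a direct solver.

Let $W''(\xi)=1\pm\delta$ for $\pm\xi\ge1$. Let $\sigma_\ell=\pm1$ alternate on the cells of level $\ell$, and choose $f$ so that $u'=\sum_{\ell=0}^J4^{\ell+1}\sigma_\ell$. Then $a_\ell=1+\delta\sigma_\ell$, and $(S_\ell v)'=(1-\delta\sigma_\ell)v'$ for $v\in\mathcal V^{\ell-1}$. Each smoother adapts the correction to a coefficient that the finer levels do not have, and the result is a Riesz product. Lemma 4.2 gives
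$$\lambda_J\ge(1-\delta^2)(1+\delta^2)^{J-1}.$$
This exceeds $2$ for $\delta=0.3$ and $h_J=2^{-12}$. We next show that the effect survives full smoothing.

## 5. Products of Smoothers

### 5.1. Plain Levels

Call level $\ell$ *plain* if $a_\ell=I$, and denote its postsmoother by $S_\ell^0$.

**Lemma 5.1.** *There is $\omega>1$, depending only on $d$ and $m$, such that for all $v\in\mathcal V^k$, $K\ge0$ and $y=S_{k+K}^0\cdots S_{k+1}^0v$,*
$$\|y-v\|\le C\beta_k(v),\qquad0\le\|v\|^2-\|y\|^2\le C\beta_k(v)^2,\qquad\beta_{k+K}(y)\le C\omega^{-K}\beta_k(v).$$

*Proof.* We use exponential weights, in the manner of Combes and Thomas [6]. Let $e_i$ be the successive color corrections, with $e_i$ on level $k+j_i$. Then $(v+\sum_{p\le i}e_p,e_i)=0$. For $1<\omega<\sqrt2$, put $\tilde e_i=\omega^{j_i}e_i$ and $\Sigma^2=\sum_i\|\tilde e_i\|^2$. Multiplying by $\omega^{2j_i}$ and summing gives
$$\tfrac12\Sigma^2+\tfrac12\Big\|\sum_i\tilde e_i\Big\|^2+\sum_{p<i}(\omega^{j_i-j_p}-1)(\tilde e_p,\tilde e_i)=-\sum_i\omega^{j_i}(v,\tilde e_i).$$
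By (4.2), the third term has absolute value at most $C\Sigma^2\sum_{j\ge1}(\omega^j-1)2^{-j/2}$. Fix $\omega$ so close to $1$ that this is at most $\Sigma^2/4$. The right side is at most $C\beta_k(v)\Sigma$, again by (4.2). Therefore
$$\|e_i\|\le C\omega^{-j_i}\beta_k(v).$$
The first two claims follow from $y-v=\sum_ie_i$ and $\|v\|^2-\|y\|^2=\sum_i\|e_i\|^2$. For the third, sum the bounds $\beta_{k+K}(v)=2^{-K/2}\beta_k(v)$ and $\beta_{k+K}(e_i)\le C2^{-(K-j_i)/2}\|e_i\|$. ∎

### 5.2. Marked Levels

Fix the power of two $P$ with $8n\le P<16n$. If $Ph_\ell\le1$, partition $\Omega$ into cubic *blocks* $G$ of side $Ph_\ell$. In each block, mark the grid cube $D_G$ whose lowest corner is displaced by $(P/2+1)h_\ell(1,\dots,1)$ from that of $G$.

Call level $\ell$ *$\delta$-marked* if $a_\ell=I+H_G$ on each $D_G$ and $a_\ell=I$ elsewhere. Here the $H_G$ are constant symmetric matrices with spectral norm $|H_G|\le\delta$.

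Suppose that level $k+1$ is $\delta$-marked and that levels $k+2,\dots,k+K$ are plain. Put
$$h=h_{k+1},\qquad T=S_{k+K}^0\cdots S_{k+2}^0,\qquad M=T(S_{k+1}-S_{k+1}^0).$$

**Lemma 5.2.** *There is $\delta_0\in(0,1/2]$, depending only on $d$ and $m$, such that the following holds for $\delta\le\delta_0$ and every $K\ge2$. We have $Mv=\sum_GM_Gv$, where $M_Gv\in H_0^1(G)$ depends linearly on $\nabla v|_G$, and*
$$\|M_Gv\|\le C\delta\|\nabla v\|_{L^2(G)}.$$
*For an affine function $v$ on $G$ with gradient $g$,*
$$\|M_Gv\|\ge c\,|H_Gg|\,|G|^{1/2}.$$

*Proof.* Telescope $S_{k+1}-S_{k+1}^0$ over the $n$ color steps. A marked step and a plain step differ only at vertices of marked cubes, by a local operator of norm at most $C\delta$. A step on level $j$ enlarges supports and domains of dependence by at most $h_j$ in the maximum norm.

The contribution of $D_G$ thus depends on $\nabla v$ within distance $nh$ of $D_G$. After $T$ is applied, it is supported within distance $2nh$. Both sets lie strictly inside $G$, and $\|T\|\le1$. This proves the first assertion.

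Now let $v$ be affine on $G$, and put $q=H_Gg$. Plain steps leave affine functions unchanged. Hence $M_Gv=Tz$, where $z$ results from marked postsmoothing, started at zero, with the load $w\mapsto-\int_{D_G}q\cdot\nabla w$. Let $z^0$ result from plain postsmoothing with the same load. The load has norm at most $|q|h^{d/2}$, so $\|z-z^0\|\le C\delta|q|h^{d/2}$. It therefore suffices to prove
$$\|Tz^0\|\ge c|q|h^{d/2}.\tag{5.1}$$
We do this by finding a nonzero moment of $z^0$ that $T$ preserves.

*The moment of $z^0$.* On a Kuhn simplex, $\partial_jw$ is the difference quotient of $w$ along the edge parallel to the $j$-th axis. The plain stiffness matrix is therefore $h^{d-2}$ times the $(2d+1)$-point stencil. A postsmoothing sweep updates the black values and then the red values by
$$z_i\leftarrow(\text{mean of the }2d\text{ neighbors})+\frac{h^{2-d}}{2d}b_i,\qquad b_i=-\int_{D_G}q\cdot\nabla\varphi_i,$$
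where $\varphi_i$ is the hat function at the node $x_i$.

Let $p(x)=q\cdot(x-x_G)$, where $x_G$ is the center of $D_G$. Let $\mathfrak b$ and $\mathfrak r$ be the sums of $p(x_i)z_i$ over the black and the red nodes. Let $F_{\rm b}$ and $F_{\rm r}$ be the corresponding sums of $p(x_i)b_i$. Since $p$ is affine, the two half-sweeps act by
$$\mathfrak b\leftarrow\mathfrak r+\frac{h^{2-d}}{2d}F_{\rm b},\qquad\mathfrak r\leftarrow\mathfrak b+\frac{h^{2-d}}{2d}F_{\rm r}.\tag{5.2}$$
Hat functions are centrally symmetric and have integral $h^d$, so $\int pz=h^d(\mathfrak b+\mathfrak r)$. After $m$ sweeps,
$$\int pz^0=\frac{h^2}{2d}\Big[(2m-\tfrac12)(F_{\rm b}+F_{\rm r})+\tfrac12(F_{\rm b}-F_{\rm r})\Big].$$

Here $F_{\rm b}+F_{\rm r}=-|q|^2h^d$. Also $F_{\rm b}-F_{\rm r}=-\int_{D_G}q\cdot\nabla\tilde p$, where $\tilde p$ interpolates $p$ at the black nodes and $-p$ at the red nodes. On each simplex of $D_G$, the number $|\partial_j\tilde p|$ equals $2|p|/h$ at the midpoint of an edge in direction $j$. It is thus at most $\sum_{i\ne j}|q_i|$, which gives $|F_{\rm b}-F_{\rm r}|\le(d-1)|q|^2h^d$. Since $d\le3$ and $m\ge1$,
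$$\Big|\int pz^0\Big|\ge\frac{|q|^2h^{d+2}}{4d}.$$

*Preservation of the moment.* Consider a hat function of level $j-1$ centered at $x$. On level $j$, it equals $1$ at $x$ and $1/2$ at the nodes $x\pm h_j\nu$ with $0\ne\nu\in\{0,1\}^d$. It vanishes at all other nodes. Its red and black sums both equal $2^{d-1}p(x)$.

Every function in $\mathcal V^{j-1}$ therefore has $\mathfrak b=\mathfrak r$ on level $j$. By (5.2) with zero load, plain sweeps preserve both sums, because the supports stay inside $G$. Thus $\int p\,Tz^0=\int pz^0$. The Poincaré inequality on $G$ gives $|\int p\,Tz^0|\le C|q|h^{2+d/2}\|Tz^0\|$, and (5.1) follows. ∎

### 5.3. Exponential Growth

**Proposition 5.3.** *There are $K\ge2$ and $\Lambda,c_1>0$, depending only on $d$ and $m$, such that*
$$\Phi_k(v):=\|v\|^2-\Lambda\beta_k(v)^2,\qquad v\in\mathcal V^k,$$
*has the following properties.*

(a) *$\|S_j^0\cdots S_{k+1}^0v\|^2\ge\Phi_k(v)$ for all $j\ge k$.*

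(b) *Let level $k+1$ be $\delta$-marked with $\delta\le\delta_0$, and let the next $K-1$ levels be plain. Suppose that $|H_Gg_G|=\delta|g_G|$ for every block, where $g_G$ is the mean of $\nabla v$ on $G$. Then*
$$\Phi_{k+K}(S_{k+K}\cdots S_{k+1}v)\ge(1+c_1\delta^2)\Phi_k(v).$$

The choice $H_G=\delta I$ satisfies the hypothesis of (b) for every $v$.

*Proof.* Write $\beta=\beta_k(v)$. The output in (b) is $v^+=y+Mv$, where $y=TS_{k+1}^0v$. The constants below are independent of $K$.

A block contains a bounded number of simplices, so scaling gives $\sum_G\|\nabla v-g_G\|_{L^2(G)}^2\le C\beta^2$. By Lemma 5.2,
$$c\delta\|v\|-C\beta\le\|Mv\|\le C\delta\|v\|.$$
The Poincaré inequality on the blocks gives $\|Mv\|_{L^2}\le Ch\|Mv\|$. By (4.1) and Lemma 5.1,
$$|(y,Mv)|\le\|y-v\|\|Mv\|+|(v,Mv)|\le C\beta\delta\|v\|,$$
and $\|y\|^2\ge\|v\|^2-C\beta^2$. Expanding the square and applying Young's inequality, we obtain
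$$\|v^+\|^2\ge(1+2c_1\delta^2)\|v\|^2-C_1\beta^2.$$
Take $C_1$ at least as large as the constant in Lemma 5.1, and put $\Lambda=2C_1$. This gives (a).

Next apply Lemma 5.1 to $v$ and to $(S_{k+1}-S_{k+1}^0)v$. The latter has norm at most $C\delta\|v\|$, so
$$\beta_{k+K}(v^+)^2\le C_2\omega^{-2K}(\beta^2+\delta^2\|v\|^2).$$
Choose $K\ge2$ with $\Lambda C_2\omega^{-2K}\le\min(c_1,C_1)$. Then $\Phi_{k+K}(v^+)\ge\Phi_k(v)+c_1\delta^2\|v\|^2$. Since $\|v\|^2\ge\Phi_k(v)$, this proves (b). ∎

We keep this $K$ from now on. Let $v_*$ be the hat function on the mesh of size $1/2$, normalized by $\|v_*\|=1$. Fix $h_*\le1/P$ so that $\Phi_k(v_*)\ge1/2$ whenever $h_k\le h_*$.

**Corollary 5.4.** *Let $h_k\le h_*$ and $k+rK<J$. For $0\le i<r$, let level $k+iK+1$ be marked with $H_G=\delta_iI$, where $0\le\delta_i\le\delta_0$. Let all other levels be plain. Then $\lambda_J\ge c\exp(c\sum_i\delta_i^2)$.*

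*Proof.* Corollary 4.1, applied to the Laplacian on levels $0,\dots,k$, bounds the eigenvalues of $B_kA_k$ below by $1-\sqrt{\rho_0}$. Hence
$$\langle B_k^{-1}v_*,v_*\rangle\le C.\tag{5.3}$$
Proposition 5.3 gives $\|S_J\cdots S_{k+1}v_*\|^2\ge\frac12\prod_i(1+c_1\delta_i^2)$. Apply Lemma 4.2. ∎

## 6. Divergence of the V-Cycle

### 6.1. Square Summability Is Necessary

**Theorem 6.1.** *Let $\epsilon_0,\dots,\epsilon_{J-1}\in[0,1]$. On the hierarchy of Section 4, with $E(v)=\frac12\|v\|^2$, there are quadratic level energies satisfying (AP) with these constants for which*
$$\lambda_J\ge c\exp\Big(c\sum_\ell\epsilon_\ell^2\Big).$$

*Proof.* The conditions $h_{\ell-1}\le h_*$ and $1\le\ell\le J-K$ exclude at most $C$ levels. Among the remaining levels, choose the residue class modulo $K$ with the largest sum of $\epsilon_\ell^2$. Mark its levels with $H_G=\delta_0\epsilon_\ell I$, and leave the others plain. The energies $E_\ell(v)=\frac12\langle A_\ell v,v\rangle$ satisfy (AP), and Corollary 5.4 applies. If no level remains, the sum is bounded and $\lambda_J\ge1-\sqrt{\rho_0}$ suffices. ∎

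For this energy and a prescribed infinite sequence $(\epsilon_\ell)$, we thus have a dichotomy. If the sequence is square summable, Corollary 3.3 gives uniform convergence once finitely many coarse levels are discarded. Otherwise, no choice of coarsest level guarantees convergence.

### 6.2. The Threshold for Quasilinear Energies

We return to $E_\ell=E|_{\mathcal V^\ell}$. The coefficients of all levels must now come from a single function.

**Lemma 6.2.** *Choose marked levels in $\{1,\dots,k\}$, any two at least two apart, and a vector $\xi_D$ for each marked cube $D$. There are $U_t\in\mathcal V^k$, $t>0$, such that for every $\ell\le k$:*

- *$\nabla Q_\ell U_t=\xi_D$ on each marked cube $D$ of level $\ell$;*
- *$|\nabla Q_\ell U_t|\to\infty$ as $t\to\infty$ on every other simplex of level $\ell$ that has an interior vertex.*

*Proof.* The indices of a vertex of a marked cube are congruent to $1$ or $2$ modulo $4$. Such a vertex is not a node two levels lower, so the marked cubes have pairwise disjoint vertex sets.

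Choose $U_0\in\mathcal V^k$ with $U_0(x)=\xi_D\cdot x$ at the vertices of each $D$. Choose $Z\in\mathcal V^k$ positive at the interior nodes, taking equal values at two distinct interior nodes exactly when they are vertices of the same marked cube. Put $U_t=U_0+tZ$. The first property is immediate.

Suppose that $Q_\ell Z$ is constant on a simplex of level $\ell$ with an interior vertex. Then all its vertices are vertices of one marked cube. The simplex has an axis-parallel edge of length $h_\ell$, so that cube has level $\ell$ and contains the simplex. This proves the second property. ∎

**Theorem 6.3.** *For each $\kappa\in(1,2]$ there is a smooth integrand with $L/\mu\le\kappa$ such that, for every $h_0$ and $J$, some right-hand side gives*
$$\lambda_J\ge c\exp\big(c(\kappa-1)^2J\big).$$
*If $(\kappa-1)^2J\ge C$, there are also a smooth integrand with $L/\mu\le\kappa$ and a right-hand side for which the V-cycle has orbits of period two arbitrarily close to the minimizer.*

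*Proof.* Fix a radial $\psi\in C_c^\infty(\mathbb R^d)$ equal to $|\xi|^2/2$ near zero, and let $W_\delta(\xi)=|\xi|^2/2+\delta\psi(\xi)$. Take $\delta=c(\kappa-1)$, with $c$ so small that $\delta\le\delta_0$ and $L/\mu\le\kappa$.

Let $k$ be the first level with $h_k\le h_*$. Mark the levels $k+1,k+K+1,\dots$ that do not exceed $J-K$. Apply Lemma 6.2 on $\mathcal V^J$ with all $\xi_D=0$. Choose $t$ so large that the remaining gradients lie outside the support of $\psi$.

For $f=-\operatorname{div}DW_\delta(\nabla U_t)$, the minimizer is $U_t$. Its coefficients are those of Corollary 5.4 with $\delta_i=\delta$, which proves the first claim. The case with no marked level is handled as in Theorem 6.1.

Now suppose that $\lambda_J>2$. Keep $U_t$ fixed and decrease $\delta$ to zero. The eigenvalue $\lambda_J$ varies continuously, and at $\delta=0$ it is less than $2$ by Corollary 4.1. It therefore equals $2$ for some intermediate $\delta$. The cycle is exactly affine near $U_t$. For every sufficiently small eigenvector $v$ with eigenvalue $2$, it interchanges $U_t+v$ and $U_t-v$. ∎

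Together with Corollary 4.1, this establishes the threshold $\kappa-1\asymp J^{-1/2}$.

### 6.3. A Fixed Equation with Fixed Data

**Theorem 6.4.** *Let $W$ be smooth, radial and not quadratic. Suppose that $\mu I\le D^2W\le LI$ and that $D^2W(\xi)$ has a limit as $|\xi|\to\infty$. For every $m$, $h_0$ and $\lambda>0$, there is $f\in H^{-1}(\Omega)$ such that $\lambda_J>\lambda$ for all sufficiently large $J$. If $L<4\mu$, both $f$ and the exact solution can be taken in $C_c^\infty(\Omega)$.*

*Proof.* The limit is rotation invariant, so after scaling the energy we may assume that it is $I$. By continuity, there is $\xi_0$ with $\delta:=|D^2W(\xi_0)-I|\in(0,\delta_0]$. For any vector $g$, a suitable rotation $\xi$ of $\xi_0$ satisfies $|(D^2W(\xi)-I)g|=\delta|g|$. The hypothesis of Proposition 5.3(b) can therefore always be met with matrices of the form $H_G=D^2W(\xi_{D_G})-I$.

*Step 1: growth.* Fix $\Gamma>3$, and start from $v_*$ on a level $k_0$ with $h_{k_0}\le h_*$. Let the levels up to $k_0$ be plain, and write $v^{(k)}=S_k\cdots S_{k_0+1}v_*$. Repeated use of Proposition 5.3(b) gives a level $k_1$ with $\Phi_{k_1}(v^{(k_1)})\ge\Gamma^2$. Let all later levels be plain.

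By Lemma 5.1, the sequence $v^{(k)}$ converges in $H_0^1$. By Proposition 5.3(a), its limit has norm at least $\Gamma$. Hence there is $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$ and $(v^{(k)},\chi)\ge\Gamma-1$ for all large $k$. Fix such a level $k_2>k_1$ with
$$C_\kappa h_{k_2}\big(\|v^{(k_2)}\|+1\big)\|\Delta\chi\|_{L^2}\le1 .$$

*Step 2: stability of the growth.* Perturb the coefficients on the levels up to $k_2$ by at most $\eta$. For small $\eta$, the function $v^{(k_2)}$ changes by at most $1$ in norm, and (5.3) holds on level $k_0$ with twice the constant. On the finer levels, allow any coefficients covered by Lemma 4.3. That lemma and integration by parts show that $y=S_J\cdots S_{k_0+1}v_*$ satisfies
$$\|y\|\ge(y,\chi)\ge\Gamma-3 .$$
By Lemma 4.2, $\lambda_J\ge c\mu(\Gamma-3)^2$. This exceeds $\lambda$ if $\Gamma$ was chosen large enough.

*Step 3: the data.* Since $D^2W\to I$, Lemma 6.2 gives $U\in\mathcal V^{k_2}$ whose coefficients are within $\eta/2$ of those in Step 1 on all levels up to $k_2$. For $f=-\operatorname{div}DW(\nabla U)$, the discrete minimizer is $U$ for every $J\ge k_2$. All finer coefficients equal $D^2W(\nabla U)$, so Step 2 applies.

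If $L<4\mu$, choose instead $\tilde u\in C_c^\infty(\Omega)$ equal to $U$ at the nodes of level $k_2$. Put $f=-\operatorname{div}DW(\nabla\tilde u)$. Let $u_J$ be the discrete minimizer and $I_J\tilde u$ the nodal interpolant. Céa's lemma gives $\|u_J-I_J\tilde u\|=O(h_J)$. Since $d\le3$, the embedding $H_0^1\subset L^6$ and an inverse inequality give
$$\|u_J-I_J\tilde u\|_{L^\infty}=O(h_J^{1/2}).$$
Thus $Q_{k_2}u_J\to U$. Step 2 applies for all large $J$, now through the case $\kappa<4$ of Lemma 4.3. ∎

The example in the introduction is $W(\xi)=|\xi|^2/2+\gamma\sqrt{1+|\xi|^2}$, with $\mu=1$ and $L=1+\gamma$.

## 7. The V-Cycle with Exact Line Search

Now choose $\alpha$ in step 3 of Algorithm 1 to minimize $E_\ell-\tau$ along the coarse correction. This is MG/OPT [9] with exact line search, the recursive counterpart of fast subspace descent. The energy can no longer increase. However, the line searches compensate for the growth in Section 5 by shrinking the coarse correction.

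**Theorem 7.1.** *Let $h_0$ be sufficiently small, depending only on $d$ and $m$. For the problem constructed in the first part of Theorem 6.3, there are $u^0\ne u$ arbitrarily close to $u$ such that one cycle with exact line search gives*
$$E(u^1)-E(u)\ge\big(1-Ce^{-c(\kappa-1)^2J}\big)\big(E(u^0)-E(u)\big).$$

*Proof.* Take $h_0\le h_*$, so that the marked levels are $1,K+1,\dots$. The coefficients lie between $I$ and $\sigma I$, where $\sigma=3/2$.

The level energies are quadratic near $Q_\ell u$, and the cycle for these quadratic energies is homogeneous in the initial error. After scaling that error, all its minimizers lie in the quadratic regions. By strict convexity they are also the true minimizers. We may therefore work with the forms $A_\ell$ and the initial residual $\langle r_J,w\rangle=\int_\Omega w$. The initial optimality gap is $\frac12\|r_J\|_{\mathcal V'}^2\ge c$.

*The residuals.* The inherited residuals are $r_{\ell-1}=r_\ell\circ S_\ell$. Lemma 4.3 gives
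$$\Big|\langle r_\ell,w\rangle-\int_\Omega w\Big|\le Ch_\ell\|w\|,\qquad w\in\mathcal V^\ell.\tag{7.1}$$
So $r_\ell$ has norm at most $Ch_\ell$ on each color space. The function $t_\ell=R_\ell r_\ell$ results from $2n$ relaxations started at zero. Consequently,
$$\|t_\ell\|\le Ch_\ell,\qquad0\le\langle r_\ell,t_\ell\rangle\le Ch_\ell .$$

Let $\zeta\in H_0^1$ solve $-\Delta\zeta=1$. By (7.1), the coarsest correction $s_0=A_0^{-1}r_0$ tends to $\zeta$ as $h_0\to0$, uniformly in $J$ and $\delta$. For any function $v$ on a fixed coarser mesh, $\beta_0(s_0)\le C\|s_0-v\|+h_0^{1/2}[v]$. Such functions approximate $\zeta$, so $\beta_0(s_0)\to0$. For small $h_0$ we thus have $c\le\Phi_0(s_0)\le\|s_0\|^2\le C$.

*The corrections.* As in (4.3), the total correction on level $\ell$ is
$$s_\ell=t_\ell+\alpha_\ell S_\ell s_{\ell-1},\qquad\alpha_\ell=\frac{\langle r_{\ell-1},s_{\ell-1}\rangle}{\langle A_\ell s_{\ell-1},s_{\ell-1}\rangle}.$$
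Put $\pi_\ell=\alpha_1\cdots\alpha_\ell$, $y_\ell=s_\ell/\pi_\ell$ and $p_\ell=\langle r_\ell,y_\ell\rangle$. Then
$$\pi_\ell=\frac{p_{\ell-1}}{\langle A_\ell y_{\ell-1},y_{\ell-1}\rangle},\qquad y_\ell=S_\ell y_{\ell-1}+\frac{t_\ell}{\pi_\ell},\qquad p_\ell=p_{\ell-1}+\frac{\langle r_\ell,t_\ell\rangle}{\pi_\ell}.$$

We claim that $p_\ell\ge\|s_0\|^2$ and $\|y_\ell\|\le2\sigma^{\ell/2}\|s_0\|$. This holds for $\ell=0$. If it holds below level $\ell$, then
$$0<1/\pi_j\le4\sigma^j,\qquad\|t_j/\pi_j\|\le Ch_0(\sigma/2)^j\qquad(1\le j\le\ell).$$
Hence $p_\ell\ge p_{\ell-1}$. Since $\|S_j\|\le\sqrt\sigma$, we also get $\sigma^{-\ell/2}\|y_\ell\|\le\|s_0\|+Ch_0$. This closes the induction for small $h_0$. The same bounds give $p_J\le C$.

*Growth.* By (4.1), the quadratic form $\Phi_k$ is bounded on $\mathcal V^k$ uniformly in $k$. Proposition 5.3 and the preceding estimates therefore give
$$\Phi_{k+K}(y_{k+K})\ge(1+c_1\delta^2)\Phi_k(y_k)-Ch_0(\sigma^{3/2}/2)^k$$
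for $k=0,K,2K,\dots$ with $k+K<J$. Since $\sigma^{3/2}<2$, the error terms sum to at most $Ch_0$. The remaining plain levels, fewer than $K$ in number, contribute one more error of this kind to Proposition 5.3(a). For small $h_0$ we conclude that $\|y_{J-1}\|^2\ge ce^{c\delta^2J}$.

The decrease in energy is at most
$$\langle r_J,s_J\rangle=\pi_Jp_J\le C\|y_{J-1}\|^{-2}\le Ce^{-c\delta^2J}.$$
Since $\delta=c(\kappa-1)$, the theorem follows. ∎

**Remark 7.2.** Theorem 7.1 rules out a uniform per-cycle estimate of the kind proved in [5]. It does not determine the asymptotic rate over many cycles. The negative results are worst-case statements: the solutions oscillate on many scales, and the constants for full smoothing have not been optimized.
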